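# A Short Proof of Dwell-Time Consensus for Linear Multi-Agent Systems with Switching Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the consensus theorem of Wen and Ugrinovskii for identical linear agents whose topology switches among finitely many directed graphs, each containing a spanning tree. The theorem assumes a linear matrix inequality for the agent, strong enough coupling and slow enough switching. The proof applies the dissipation inequality of a single agent to the Gram matrix of the disagreements, and then takes a trace. It also shows that half the original coupling strength suffices, and that the switching condition is needed only cumulatively. A three-agent example shows that the coefficients in the two resulting conditions cannot be lowered.

## I. INTRODUCTION

A group of agents reaches consensus when their states approach one another, although each agent uses only differences with its neighbors. For integrator agents, this is well understood even when the links are directed and vary in time [1]–[3]. For general linear agents on a fixed graph, one can triangularize the Laplacian and stabilize one small system for each nonzero eigenvalue [4], [5]. When the graph switches, a common triangularizing basis need not exist.

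Wen and Ugrinovskii [6] treated switching directed graphs that have no designated leader, with agents that may be unstable. Their theorem combines one matrix inequality for the agent, one for each graph, and a lower bound on the time between switches. The arXiv version of [6] indicates a proof by multiple Lyapunov functions but does not print it. That method is developed in the monograph [7], and for leader-following systems in [8]. Casadei, Marconi and Isidori [9] treat a class of nonlinear agents by combining Jordan coordinates with a Lyapunov function of Kronecker form. Other recent results concern different settings, such as dynamic compensators [10] or jointly connected networks with a leader and undirected follower graphs [11].

The aim here is to prove the theorem of [6], in full, with as little work as possible. We place the disagreement vectors side by side in a matrix instead of stacking them. The calculation for one agent then applies unchanged to this matrix, and gives an inequality for its Gram matrix. Neither the graph nor the switching signal appears in that inequality. They enter afterwards through a single fact, the monotonicity of the trace. The proof needs no Kronecker products, canonical forms or Young inequality, and no uniform bounds on the interval lengths. The trace we estimate equals the usual multiple Lyapunov function, so the simplification lies in how its decay is obtained. Remark 2 gives the comparison and the credits.

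Section II sets up the problem. Section III states and proves the theorem. Section IV tests its conditions on an example, and Section V concludes.

For symmetric matrices, $S\le S'$ means that $S'-S$ is positive semidefinite, and $S>0$ means that $S$ is positive definite. The transpose, trace and Euclidean norm are written $(\cdot)^T$, $\operatorname{tr}$ and $\|\cdot\|$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

A weighted directed graph on the nodes $1,\dots,N$, with $N\ge2$, is given by numbers $a_{ij}\ge0$ with $a_{ii}=0$. It has an edge from $j$ to $i$ when $a_{ij}>0$. It *contains a directed spanning tree* if some node, called a root, has a directed path to every other node. Its Laplacian $\mathcal L=[l_{ij}]$ is defined by

$$(\mathcal Lv)_i=\sum_j a_{ij}(v_i-v_j).$$

Its *reduced Laplacian* is the $(N-1)\times(N-1)$ matrix

$$\widehat{\mathcal L}=[\,l_{ij}-l_{Nj}\,]_{i,j<N}.$$

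This is the matrix $\Xi\mathcal L\Pi$ of [6].

### B. Problem formulation

The agents and the protocol are

$$\dot x_i=Ax_i+Bu_i,\qquad u_i=\alpha K\sum_{j=1}^N a_{ij}(t)(x_j-x_i),\qquad i=1,\dots,N, \tag{1}$$

where $x_i\in\mathbf R^n$, $u_i\in\mathbf R^m$ and $\alpha>0$. The weights at time $t$ are those of the graph $\mathcal G^{(\sigma(t))}$, taken from a finite list $\mathcal G^{(1)},\dots,\mathcal G^{(p)}$. The signal $\sigma$ is constant on each interval $[t_k,t_{k+1})$, where $0=t_1<t_2<\cdots$ and $t_k\to\infty$. Solutions are continuous, and they are smooth between switches.

**Definition 1.** System (1) *achieves consensus* if $\|x_i(t)-x_j(t)\|\to0$ as $t\to\infty$, for all $i,j$ and all initial states.

**Assumption 1.** Each of $\mathcal G^{(1)},\dots,\mathcal G^{(p)}$ contains a directed spanning tree. The roots may differ.

**Lemma 1.** *If $M\ge0$ and $S\le S'$, then $\operatorname{tr}(MS)\le\operatorname{tr}(MS')$.*

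*Proof.* Write $M=\sum_l z_lz_l^T$. Then $\operatorname{tr}[M(S'-S)]=\sum_l z_l^T(S'-S)z_l\ge0$. ∎

## III. MAIN RESULTS

Let $e_i=x_i-x_N$, and form the matrices

$$E=[\,e_1,\dots,e_{N-1}\,],\qquad U=[\,u_1-u_N,\dots,u_{N-1}-u_N\,].$$

Consensus means that $E(t)\to0$. The rows of a Laplacian sum to zero, so $u_i=-\alpha K\sum_{j<N}l_{ij}e_j$. Hence

$$\dot E=AE+BU,\qquad U=-\alpha KE\big(\widehat{\mathcal L}^{(\sigma(t))}\big)^T. \tag{2}$$

The theorem is stated in terms of numbers $c_s>0$ and matrices $Q^{(s)}>0$ such that

$$\big(\widehat{\mathcal L}^{(s)}\big)^TQ^{(s)}+Q^{(s)}\widehat{\mathcal L}^{(s)}\ge2c_sQ^{(s)},\qquad s=1,\dots,p. \tag{3}$$

Assumption 1 guarantees that such data exist (Lemma 2 below), and it has no other role. Fix any such choice. Write $Q_k$ and $\widehat{\mathcal L}_k$ for the matrices belonging to the graph $\mathcal G^{(\sigma(t_k))}$, and let $\lambda_k$ be the largest eigenvalue of $Q_k^{-1}Q_{k+1}$. This matrix is similar to $Q_k^{-1/2}Q_{k+1}Q_k^{-1/2}$, so $\lambda_k>0$ and

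$$Q_{k+1}\le\lambda_kQ_k. \tag{4}$$

**Theorem 1.** *Let $c_s>0$ and $Q^{(s)}>0$ satisfy (3). Let $\beta>0$ and $P>0$ satisfy*

$$AP+PA^T-BB^T+\beta P\le0, \tag{5}$$

*and take $K=\frac12B^TP^{-1}$. Then (1) achieves consensus under the following two conditions:*

*(i) $\alpha\ge1/c_0$, where $c_0=\min_s c_s$;*

*(ii) $\delta_1+\dots+\delta_k\to+\infty$, where $\delta_k=\beta(t_{k+1}-t_k)-\ln\lambda_k$.*

*Proof.* Put $\Gamma=E^TP^{-1}E\ge0$ and $Y=B^TP^{-1}E$. From $\dot E=AE+BU$ and (5),

$$\begin{aligned}
\dot\Gamma+\beta\Gamma&=E^TP^{-1}(AP+PA^T+\beta P)P^{-1}E+Y^TU+U^TY\\
&\le Y^TY+Y^TU+U^TY.
\end{aligned} \tag{6}$$

On $(t_k,t_{k+1})$ we have $U=-\frac\alpha2Y\widehat{\mathcal L}_k^T$. Take the trace of (6) against $Q_k$, using Lemma 1:

$$\operatorname{tr}\big[Q_k(\dot\Gamma+\beta\Gamma)\big]\le\operatorname{tr}\Big[Y\Big(Q_k-\tfrac\alpha2\big(\widehat{\mathcal L}_k^TQ_k+Q_k\widehat{\mathcal L}_k\big)\Big)Y^T\Big]\le0. \tag{7}$$

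The last step holds because the middle matrix is at most $(1-\alpha c_0)Q_k\le0$, by (3) and (i). Thus $\mathrm e^{\beta t}\operatorname{tr}[Q_k\Gamma(t)]$ is nonincreasing on $[t_k,t_{k+1}]$. With $V_k=\operatorname{tr}[Q_k\Gamma(t_k)]$, inequality (4) and Lemma 1 give

$$V_{k+1}\le\lambda_k\operatorname{tr}[Q_k\Gamma(t_{k+1})]\le\mathrm e^{-\delta_k}V_k,$$

so $V_k\to0$ by (ii). Choose $q>0$ with $qI\le Q^{(s)}$ for all $s$. Then, for $t\in[t_k,t_{k+1}]$,

$$q\sum_i e_i(t)^TP^{-1}e_i(t)=q\operatorname{tr}\Gamma(t)\le\operatorname{tr}[Q_k\Gamma(t)]\le V_k.$$

Hence $E(t)\to0$. ∎

**Remark 1.** Theorem 1 of [6] is the special case in which (3) and (5) are strict, $\alpha>2/c_0$, and $\delta_k>\kappa_0$ for all $k$ and some $\kappa_0>0$. The setting of [6] also bounds $t_{k+1}-t_k$ above and below, which is not needed here. The minimum defining $c_0$ runs over the $p$ graphs; the range $1,\dots,N-1$ printed in [6] is a misprint.

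**Remark 2.** If $e$ is the stacked vector of the $e_i$, then

$$\operatorname{tr}(Q_k\Gamma)=e^T(Q_k\otimes P^{-1})e.$$

The right side is the multiple Lyapunov function of Wen and Ugrinovskii, which is recorded in a comment in the LaTeX source of [6]. The standard argument differentiates this function along the closed loop of dimension $(N-1)n$. It sorts the result by the rules for Kronecker products, and then lifts (3), (4) and (5) to that dimension. Here the only differentiation is (6), the single-agent calculation with a matrix in place of a vector. It holds for arbitrary inputs and is the same for every graph. It also disposes of $A$ and $B$, after which (3) and (4) are used as they stand.

The ingredients are classical. For one column, (6) is a dissipation inequality in the sense of Willems [12]. Step (7) is the counterpart of Tuna's gain-margin calculation for a fixed graph [4, Lemma 1]. The recursion for $V_k$ is the usual dwell-time argument, and summing the $\delta_k$ is the idea behind average dwell time [13]. The comparison above is with the standard argument; the text of [7] was not available for a line-by-line comparison.

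The next statement contains Corollary 1 of [6].

**Corollary 1.** *Keep the hypotheses of Theorem 1 other than (ii). Let $\bar\lambda$ be the largest eigenvalue among the matrices $(Q^{(r)})^{-1}Q^{(s)}$, $1\le r,s\le p$. Then (1) achieves consensus if*

$$\liminf_{k\to\infty}\frac{t_{k+1}}{k}>\frac{\ln\bar\lambda}{\beta}.$$

*In particular, it does so if every interval has length at least some $\tau_0>(\ln\bar\lambda)/\beta$.*

*Proof.* We have $\delta_1+\dots+\delta_k\ge\beta t_{k+1}-k\ln\bar\lambda\to+\infty$. ∎

For completeness, we check that the data in (3) exist. This is well known [2], and it was not used in the proof of Theorem 1. The argument below is the familiar diameter argument; compare [3] and the coefficients of ergodicity in [14].

**Lemma 2.** *If a graph contains a directed spanning tree, then every eigenvalue of $\widehat{\mathcal L}$ has positive real part. For each $c>0$ smaller than all these real parts, there is $Q>0$ with $\widehat{\mathcal L}^TQ+Q\widehat{\mathcal L}>2cQ$.*

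*Proof.* Take an eigenvector of $\widehat{\mathcal L}$ with eigenvalue $\mu$, and append a zero to it. The resulting $v\in\mathbf C^N$ is nonconstant, and $(\mathcal Lv)_i-(\mathcal Lv)_j=\mu(v_i-v_j)$ for all $i,j$. For any pair $(i,j)$ that maximizes $|v_i-v_j|$, this gives

$$\mu=\sum_l a_{il}\,\frac{v_i-v_l}{v_i-v_j}+\sum_l a_{jl}\,\frac{v_l-v_j}{v_i-v_j}.$$

For each $l$, the two fractions sum to $1$ and have modulus at most $1$. Each therefore lies in the disc $|z-1|\le1$, and is either zero or has positive real part.

Suppose that $\operatorname{Re}\mu\le0$. Then $v_l=v_i$ whenever $a_{il}>0$, and in that case $(l,j)$ is again a maximizing pair. Following a path backwards from $i$ to a root $\rho$ gives $v_\rho=v_i$. In the same way $v_\rho=v_j$, which is a contradiction.

For the second claim, put $M=\widehat{\mathcal L}-cI$. The integral $Q=\int_0^\infty\mathrm e^{-M^Tt}\mathrm e^{-Mt}\,dt$ converges, is positive definite, and satisfies $M^TQ+QM=I$. ∎

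## IV. EXAMPLE

Consider three scalar agents with $B=1$. Let $\mathcal G^{(1)}$ be the path $2\to3\to1$ and let $\mathcal G^{(2)}$ be the path $1\to3\to2$, with unit weights. Then

$$\widehat{\mathcal L}^{(1)}=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \widehat{\mathcal L}^{(2)}=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

To test (i), use $\mathcal G^{(1)}$ alone, so that (ii) holds for every $\beta>0$. By Lemma 2, any $c_0\in(0,1)$ is allowed. Given $\alpha\in(0,1)$, take $P=1$, $A=\alpha/2$ and $\beta=1-\alpha$. Then (5) holds, but $\dot e_2=(A-\alpha/2)e_2=0$, so consensus fails. Since $\alpha c_0$ can be arbitrarily close to $1$, condition (i) cannot be replaced by $\alpha\ge\theta/c_0$ for any $\theta<1$.

To test (ii), let the two graphs alternate at unit intervals, starting with $\mathcal G^{(1)}$. For $g\ge4$ and $\beta>0$, take

$$A=g-1-\frac\beta2,\qquad P=\frac1{2(g-1)},\qquad c_1=c_2=\frac1\alpha=1-\frac1g,$$

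$$Q^{(1)}=\operatorname{diag}(1,\,g^2/4),\qquad Q^{(2)}=\operatorname{diag}(g^2/4,\,1).$$

Then (5) and (i) hold with equality. Inequality (3) for $s=1$ reads

$$\begin{pmatrix}2/g&1\\1&g/2\end{pmatrix}\ge0,$$

which is true, and the case $s=2$ is symmetric. Here $\lambda_k=g^2/4$, so Theorem 1 gives consensus whenever $\beta>\ln(g^2/4)$.

On the other hand, $\alpha K=g$, and over one period the vector $(e_1,e_2)^T$ is multiplied by

$$\mathrm e^{2(A-g)}\begin{pmatrix}1&0\\-g&1\end{pmatrix}\begin{pmatrix}1&-g\\0&1\end{pmatrix}=\mathrm e^{-2-\beta}\begin{pmatrix}1&-g\\-g&1+g^2\end{pmatrix}.$$

This symmetric matrix has an eigenvalue greater than $g^2\mathrm e^{-2-\beta}$. For $\beta=\ln(g^2/4)-1>0$, that bound equals $4/\mathrm e>1$, so consensus fails. Since $g$ can be arbitrarily large, $\ln\lambda_k$ in (ii) cannot be replaced by $\theta\ln\lambda_k$ for any $\theta<1$. This test uses $\alpha=1/c_0$, so it concerns Theorem 1 above and not the narrower range $\alpha>2/c_0$ of [6].

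## V. CONCLUSIONS

The theorem of Wen and Ugrinovskii follows from one inequality for the Gram matrix of the disagreements and the monotonicity of the trace. Under the matrix inequalities (3) and (5), the same proof gives consensus for $\alpha\ge1/c_0$ and a cumulative switching condition. The argument relies on the agents being identical and linear. It does not cover graphs that contain a spanning tree only jointly.
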